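# Input Uncertainty of Aggregate Risk in Very Large Gaussian Factor Copulas Reduces to a Normal Mean and Covariance

Claude

*Autonomous unpublished manuscript*

Gaussian factor copulas with nonparametric marginals are usually fitted in two stages: each marginal from its own data, and the dependence from the ranks. We show that this can require exponentially more data than necessary when the output is an average of many contributions. Suppose that the copula is exactly Gaussian, with at most $k_{\max}$ pervasive factors and bounded loadings, that the marginals are continuous, and that the contributions have bounded second moments. If the number $d$ of inputs is large enough, a jointly fitted input model matches an oracle far into the tail. The oracle knows the response to the factors, observes the latent factor scores, and estimates only their mean and covariance.

For bounded contributions, this gives the minimax rate $\sqrt{\log(1/p)/m}$ for estimating, from $m$ observations, the quantile exceeded with probability $p$. For any $\tau>0$, order $(\log(1/p))^{k_{\max}+\tau}$ observations suffice for consistency once $\log d\ge C\log(1/p)\log\log(1/p)$. Two-stage procedures need at least $p^{-\rho+o(1)}$ observations in the worst case, where $\rho$ is the largest share of latent variance that the factors may explain. A very large dimension is necessary: if $m=p^{-o(1)}$ and $d$ is polynomial in $1/p$, no estimator is uniformly consistent. The results concern statistical limits, and we give no fast algorithm.

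CCS Concepts: • **Computing methodologies** → *Modeling and simulation*; • **Mathematics of computing** → *Nonparametric statistics*

Additional Key Words and Phrases: input uncertainty, Gaussian copula, factor model, tail risk, minimax rate, analytic continuation

## 1 INTRODUCTION

The risk of a portfolio or a supply network is often measured by a tail quantile of an aggregate of many dependent inputs. Simulation can produce as many extreme scenarios as the budget allows. The *input model* that drives it, however, comes from a short history that may contain no such scenario. A basic question about *input uncertainty* is therefore how much real-world data a tail quantile requires.

Xie, Li and Zhang [22] proposed a Gaussian factor copula with nonparametric marginals for this setting, building on [9, 17]. They draw each marginal from its own posterior, draw the correlation from a rank posterior, and propagate the draws to the output quantiles. They prove consistency for a fixed dimension and a fixed quantile level as the sample grows. This leaves open the situation that motivates their framework, with many inputs, few observations and a rare event of interest.

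Such *two-stage* inference is standard for copulas; see [12], and [14] for recent Bayesian variants. In fixed dimension, the ranks carry as much local information about a Gaussian copula correlation as normal data with unknown variances [10]. Joint estimation can improve the asymptotic variance of the marginal estimators [4]. These results compare constants at a common rate.

For rare events, the difficulty is the unobserved part of each marginal. Huang, Lam and Liu [11] study sums of i.i.d. inputs and show that the effect of this part depends strongly on the heaviness of the tail. Extreme value methods fill it in through a domain-of-attraction assumption, as in the factor model of [3]. We make no assumption of that kind.

In a large portfolio, the loss is close to its conditional mean given the factors [8, 21]. The closest statistical result that we know is by Gagliardini and Gourieroux [7]. For large panels with a parametric observation model, they show that the parameters of the factor process can be estimated as if the factors were observed. Here each of the $d$ inputs has its own unknown distribution, and the target may lie far outside the observed range.

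Our approach rests on two facts. Comparisons between observations, averaged over the inputs, determine the factor scores up to an affine map, with an error that can be far below $m^{-1/2}$. Also, the conditional mean of the aggregate is an entire function of the factors, however irregular the marginals are. It can therefore be continued beyond the data, although no individual marginal tail can be learned. The continuation step follows the method of stable extrapolation [1, 6]. Learning a population whose members cannot be learned individually also appears in [19].

The contributions are the following. Throughout, the copula is exactly Gaussian, with a bounded number of pervasive factors and bounded loadings, and the marginals are continuous.

- For averages with bounded second moments and sufficiently large $d$, we reduce the input uncertainty to that of a normal mean and covariance. The marginals, the loadings and the number of factors are all unknown.
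- In that regime we obtain the minimax rate for quantiles of bounded averages. We also obtain finite-sample intervals for monotone one-factor systems.
- We show that two-stage procedures need polynomially many observations in $1/p$ in the worst case, in any dimension and under any priors. Polylogarithmically many suffice for the joint fit in sufficiently large systems.
- We show that no method is uniformly consistent with subpolynomially many observations and polynomially many inputs.

Section 2 states the problem. Section 3 gives the estimator and its guarantees, Section 4 gives the impossibility results, and Section 5 concludes. The proofs are in the Appendix.

## 2 PROBLEM STATEMENT AND PROPOSED APPROACH

An input model $F$ generates
$$X_j=g_j(Q_j),\qquad Q_j=\lambda_j^\top\eta+W_j,\qquad j=1,\dots,d,$$
where $\eta\sim\mathcal N_k(0,I)$ and $W\sim\mathcal N_d(0,I)$ are independent and each $g_j$ is strictly increasing. These are exactly the Gaussian factor copula models with continuous marginals, in the scaling of [22]. We observe $m$ independent rows $\mathbf X_1,\dots,\mathbf X_m$ from the true model $F^c$. Their factor scores $\eta_1,\dots,\eta_m$ are not observed.

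The system depends on the inputs through the aggregate
$$\mathbf Y=\frac1d\sum_{j=1}^d f_j(X_j),$$
where the measurable functions $f_j:\mathbb R\to\mathbb R^J$ are known. Examples are a portfolio loss, a vector of sector losses, and an average shortage cost. Fix $k_{\max}$, $B$, $\kappa>0$ and $J$. Let $\mathcal F$ be the class of models that satisfy the following assumptions.

**(A1)** $1\le k\le k_{\max}$, $|\lambda_j|\le B$ for all $j$, and $\Gamma=d^{-1}\sum_j\lambda_j\lambda_j^\top\succeq\kappa I$.

**(A2)** $d^{-1}\sum_j\mathrm E|f_j(X_j)|^2\le1$.

The lower bound on $\Gamma$ is what we mean by *pervasive* factors. The factors explain at most the share $\rho=B^2/(1+B^2)$ of the variance of any $Q_j$.

For $J=1$, the risk measure is $q(p)=\inf\{y:\mathrm P(Y>y)\le p\}$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z_p=\Phi^{-1}(1-p)$.

The *response function* is $h(x)=\mathrm E[\mathbf Y\mid\eta=x]$. Let $\bar\eta$ and $S$ be the sample mean and covariance of the true scores, with divisor $m-1$. An oracle that knows $h$ and sees the scores, but must estimate their normal distribution, would simulate
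$$h(\bar\eta+S^{1/2}\xi),\qquad \xi\sim\mathcal N_k(0,I).$$
This much uncertainty is unavoidable, because shifting or rescaling the factors produces another Gaussian factor copula model. We show that a very large system has essentially no other input uncertainty.

## 3 A JOINT FRAMEWORK FOR RISK ANALYSIS

Section 3.1 describes the fit. Section 3.2 compares it with the oracle, and Section 3.3 draws the consequences for quantiles. Fix $\tau>0$. The positive constants $c$ and $C$ depend only on $(k_{\max},B,\kappa,J,\tau)$ and may change between occurrences.

### 3.1 Input Model Estimation

We use the observed aggregates $\mathbf Y_i=d^{-1}\sum_jf_j(X_{ij})$. For any four distinct rows, we also use the concordance
$$\widehat K_{i_1i_2i_3i_4}=\frac1d\sum_j\operatorname{sgn}(X_{i_1j}-X_{i_2j})\operatorname{sgn}(X_{i_3j}-X_{i_4j}).$$
Given the scores, their means are $h(\eta_i)$ and $K(\eta_{i_1}-\eta_{i_2},\eta_{i_3}-\eta_{i_4})$, where
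$$K(x,y)=\frac1d\sum_j\psi(\lambda_j^\top x)\psi(\lambda_j^\top y),\qquad \psi(u)=2\Phi(u/\sqrt2)-1.$$

Set $s=m^{-1/(k_{\max}+\tau/2)}$ and $a^2=\frac12\log(ms^{k_{\max}})$, so that $a$ is a positive multiple of $\sqrt{\log m}$. A list of $m$ scores is *regular* if both of the following hold:

- Every score has norm at most $3\sqrt{\log m}$.
- Every ball of radius $s$ whose center has norm at most $a$ contains at least $4k_{\max}+4$ scores.

A *fit* is a model in $\mathcal F$, together with regular scores, for which each of the above means is at distance less than $\delta=d^{-1/4}$ from its observed statistic.

> **ALGORITHM 1: Joint Estimation of the Input Model**
>
> **Input:** The real-world data.
> **Output:** An input model $\widehat F$.
>
> 1. Compute the aggregates and the concordances.
> 2. Choose any fit $(\tilde F,\tilde\eta_1,\dots,\tilde\eta_m)$. If there is none, return a fixed model.
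> 3. In $\tilde F$, replace the standard normal factor by a normal factor with the sample mean and covariance of the $\tilde\eta_i$. Return the result.

The output is again a Gaussian factor copula model. To make Step 2 measurable, fix a sequence of candidates whose vectors of means are dense among all such vectors, and take the first that fits.

### 3.2 Reduction to the Oracle

Write $U\approx_\varepsilon V$ if the two distributions have a coupling with $\mathrm P(|U-V|>\varepsilon)\le\varepsilon$. For an accuracy $0<\varepsilon\le1/m$, put $L=\log(1/\varepsilon)$ and consider two conditions.

**(B1)** $m\ge\max\{m_0,\ L^{k_{\max}+\tau}\}$.

**(B2)** $\log d\ge C_0\,L\log(2L/\log m)$.

Let $\widehat{\mathbf Y}$ be the aggregate simulated from $\widehat F$.

**Theorem 3.1.** *There are constants $C_0$ and $m_0$ such that, under (B1) and (B2), the following holds for every $F^c\in\mathcal F$. First, $\mathbf Y\approx_\varepsilon h(\xi)$. Second, with probability at least $1-1/m$, the model $\widehat F$ has the true number of factors and, conditional on the data and the true scores,*
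$$\widehat{\mathbf Y}\approx_\varepsilon h(\bar\eta+S^{1/2}\xi).$$

Algorithm 1 does not use $\varepsilon$. An accuracy that is a fixed negative power of $m$ needs only polynomially many inputs. With more inputs, $\varepsilon$ can be as small as $\exp(-m^{1/(k_{\max}+\tau)})$. The theorem also covers dynamic systems driven by independent aggregates: over $n$ periods, the two input streams can be coupled to agree within $\varepsilon$ throughout, except with probability $n\varepsilon$.

### 3.3 Quantile Estimates and Intervals

Let $J=1$, and let $\hat q$ be the quantile function of $\widehat Y$. Put $\theta=|\bar\eta|+\|S-I\|+1/m$, so that $\mathrm E\theta\le C/\sqrt m$. All lower bounds in this paper use the following setting.

**(C1)** $J=1$, $f_j(x)=\min\{1,\max\{0,x\}\}$ for all $j$, and $\kappa\le B^2/4$.

**Theorem 3.2.** *Let $0<p\le1/2$ and $\varepsilon=p^2/m$. Suppose that (B1) and (B2) hold, with $m_0$ enlarged if necessary.*

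*(i) For every $F^c\in\mathcal F$, with probability at least $1-2/m$,*
$$q\big(p^{1/(1+C\theta)}\big)-2\varepsilon\le\hat q(p)\le q\big(p^{1+C\theta}\big)+2\varepsilon.$$

*(ii) If every $f_j$ takes values in $[0,1]$, then*
$$\sup_{\mathcal F}\mathrm E|\hat q(p)-q(p)|\le C\sqrt{\log(1/p)/m}.$$

*(iii) Under (C1), every estimator has worst-case mean absolute error at least $c\sqrt{\log(1/p)/m}$ over $\mathcal F$.*

Part (i) allows heavy tails. Apart from the shift $2\varepsilon$, the estimate lies between true quantiles whose log-probabilities are correct to relative order $m^{-1/2}$.

With one factor, the oracle can use the classical interval for a normal quantile [13]. Let $t(u,v)$ be the lower $v$-quantile of $(z_u-\bar\eta)/\sqrt S$. This variable is $m^{-1/2}$ times a noncentral $t$ variable with $m-1$ degrees of freedom and noncentrality $\sqrt m\,z_u$. Define
$$p_1=1-\Phi\big(t(p+\varepsilon,\alpha/2)\big)+\varepsilon,\qquad p_2=1-\Phi\big(t(p-\varepsilon,1-\alpha/2)\big)-\varepsilon.$$

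**Corollary 3.3.** *In the setting of Theorem 3.2, suppose that $F^c\in\mathcal F$ has one factor and nonnegative loadings, that the $f_j$ are nondecreasing, and that $p_1,p_2\in(0,1)$. Then $[\hat q(p_1)-2\varepsilon,\ \hat q(p_2)+2\varepsilon]$ contains $q(p)$ with probability at least $1-\alpha-1/m$.*

## 4 LIMITS ON DATA AND DIMENSION

This section shows that both the joint fit and the large dimension are needed.

### 4.1 Two-Stage Procedures

A *two-stage procedure* produces a possibly random input model, subject to two restrictions. Its copula depends only on the within-column ranks and on independent random numbers. Its $j$th marginal depends only on these and on the $j$th column of data.

The procedure reports the $p$-quantile of the output under this model, or the conditional mean or a conditional percentile of that quantile given the data. This includes the point estimates and interval endpoints of [22], for any priors, once simulation error is removed.

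**Theorem 4.1.** *Assume (C1), fix $0<\beta<\rho$, and let $p\to0$.*

*(i) If $m\le p^{-\beta}$, every two-stage procedure has worst-case mean absolute error at least $1/2-o(1)$ over $\mathcal F$, for any $d$.*

*(ii) If $md\le p^{-\beta}$, the same is true of every estimator.*

The constant estimate $1/2$ has error at most $1/2$. In this range, then, two-stage procedures gain nothing from the data in the worst case.

### 4.2 The Required Number of Inputs

Theorem 4.1(ii) applies when the relevant losses are never observed. The next result applies even when a polynomially large number of them appear in the data.

**Theorem 4.2.** *Assume (C1) and fix $\gamma>0$. Let $p\to0$ with $\log m=o(\log(1/p))$ and $d\le p^{-\gamma}$. Then the minimax mean absolute error for $q(p)$ over $\mathcal F$ is eventually at least a positive constant depending only on $\gamma$ and $B$.*

Table 1 collects the results on a polynomial scale. Its third row follows from Theorem 4.2 by a diagonal argument.

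Table 1. Worst-case error under (C1) as $p\to0$, with $m\asymp p^{-\beta}$, $d\asymp p^{-\gamma}$ and $0<\beta<\rho$.

| Procedure | Regime | Error |
|---|---|---|
| Any two-stage procedure | every $\gamma$ | at least $1/2-o(1)$ |
| Any estimator | $\gamma<\rho-\beta$ | at least $1/2-o(1)$ |
| Any estimator | $\beta$ small enough, given $\gamma$ | does not tend to zero |
| Algorithm 1 | $\gamma\ge C\log(2/\beta)$ | order $\sqrt{\log(1/p)/m}$, which is optimal |

## 5 CONCLUSION

In a sufficiently large Gaussian factor copula system satisfying (A1) and (A2), the input uncertainty of an aggregate is that of the mean and covariance of the factors. Additional inputs can then replace additional history, but two-stage procedures cannot use them in this way.

The required dimension is very large, its constant is not optimized, and we do not propose Algorithm 1 for routine use. The extrapolation relies on the Gaussian copula holding in the tail, and departures from it can change aggregate risk greatly [5]. We also leave open the exact growth of the critical $\gamma$ as $\beta\to0$. We have shown that it is unbounded and at most of order $\log(1/\beta)$.

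## 6 APPENDIX

### 6.1 Preliminary Bounds

By Cauchy–Schwarz, $u^2/(1+|\lambda_j|^2)\le(u-\lambda_j^\top x)^2+|x|^2$. The density of $Q_j$ given $\eta=x$ is therefore at most $Ce^{|x|^2/2}$ times its marginal density. By (A2) and conditional independence,
$$\mathrm E\big[|\mathbf Y-h(x)|^2\mid\eta=x\big]\le Ce^{|x|^2/2}/d. \tag{1}$$

We also have $h(x)=d^{-1}\sum_j\int f_j(g_j(u))\phi(u-\lambda_j^\top x)\,du$ and $|\phi(u+iv)|=\phi(u)e^{v^2/2}$. Hence $h$ is entire. Together with Cauchy's estimate, this gives
$$|h(\zeta)|+|\nabla h(\zeta)|\le Ce^{C|\zeta|^2},\qquad\zeta\in\mathbb C^k. \tag{2}$$

The function $\psi$ is odd and entire, with $|\psi(\zeta)|\le e^{|\zeta|^2/4}$. On the real line, $|\psi|\le1$ and $\psi'(u)=\pi^{-1/2}e^{-u^2/4}$. For real arguments, it follows that $K$ is $C$-Lipschitz, that $|K(x,y)|\le C|x|$, and that
$$K(x,y)=x^\top\Gamma y/\pi+O\big(|x||y|(|x|^2+|y|^2)\big). \tag{3}$$

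Let $x\ne x'$ have norms at most $r$, and put $v=(x-x')/|x-x'|$. Then
$$[\psi(\lambda_j^\top x)-\psi(\lambda_j^\top x')]\psi(\lambda_j^\top v)\ge ce^{-B^2r^2/4}|x-x'|(\lambda_j^\top v)^2.$$
Averaging over $j$ and using (A1) gives
$$K(x,v)-K(x',v)\ge ce^{-B^2r^2/4}|x-x'|. \tag{4}$$
Since $K(tv,v)$ increases with $t$, we also get $K(x,x/|x|)\ge c\min\{|x|,1\}$.

### 6.2 Two Lemmas on Analytic Functions

An *$s$-net* of a set is a collection of real points that comes within $s$ of every point of the set. The first lemma is a sampling inequality of the type studied in [18].

**Lemma 6.1.** *Let $f$ be holomorphic, with $|f|\le1$, on the closed complex ball of radius $r$ about a real point $x_0$. If $|f|\le\Delta$ on an $s$-net of the real ball of radius $r/4$ about $x_0$, then $|f(x_0)|\le2\Delta+2e^{-r/(704s)}$.*

*Proof.* Rescale so that $x_0=0$ and $r=1$, and put $n=1/(44s)$. The claim is trivial if $n<1$. Let $f_*(\zeta)=f(\zeta)e^{-n\zeta^\top\zeta}$, and let $U$ be the maximum of $|f_*|$ on the real unit ball. If $U\le e^{-n/16}$, we are done. Otherwise the maximum is attained at a point $x_*$ with $|x_*|\le1/4$.

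Take a real $x$ with $|x|\le1/2$ and a real unit vector $v$. The function $u\mapsto f_*(x+uv/2)$ is bounded by $e^n$ on the unit disc and by $U$ on $[-1,1]$. In either half-disc, the harmonic measure of the semicircle at $u$ is $\frac2\pi\big|\arg\frac{1+u}{1-u}\big|\le2|u|$. The two-constants theorem gives
$$|f_*(x+uv/2)|\le U(e^n/U)^{2|u|}\le Ue^{4n|u|}.$$
Cauchy's estimate on $|u|=1/(4n)$ now gives $|\partial_vf_*(x)|\le22nU$. Comparing $x_*$ with a nearby net point, we obtain $U\le\Delta+22nsU=\Delta+U/2$. □

Put $M=L\log(2L/\log m)$. Call a quantity *negligible* if it is at most $e^{-cC_0M}$, with $c$ independent of $C_0$, once $C_0$ and then $m_0$ are large.

By (B2), $\delta$ is negligible. By (B1), $M\le m^{1/(k_{\max}+\tau)}\log(2m)$. Thus $1/s\ge C_0M$ for large $m_0$, and $e^{-c/s}$ is negligible. Since $M\ge c\log m$, negligible quantities stay negligible under sums, square roots and multiplication by $m^C$.

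**Lemma 6.2.** *Fix $C_1\ge1$. Let $f$ be entire, with $|f(\zeta)|\le m^Ce^{C|\zeta|^2}$, and negligible on a $Cs$-net of the real ball $|x|\le a/2$. If $C_0$ and $m_0$ are large enough, then $|f(x)|\le\varepsilon^{C_1}$ for all real $x$ with $|x|\le C_1\sqrt L$.*

*Proof.* Apply Lemma 6.1 to $f/m^{C'}$ on unit balls, for a suitable $C'$. This bounds $|f|$ by a negligible $\Delta$ on the real ball of radius $a'=a/4$.

Put $z=C_1\sqrt L$ and $U=m^Ce^{100Cz^2}$. For a real unit vector $v$, let $P$ be the Taylor polynomial of degree $N$ of $t\mapsto f(tv)$. Cauchy's estimate on $|t|=10z$ gives
$$|f(tv)-P(t)|\le U\big(|t|/(10z)\big)^N,\qquad |t|\le z.$$
Chebyshev's inequality for polynomials gives $\sup_{[-z,z]}|P|\le(2z/a')^N\sup_{[-a',a']}|P|$. Hence
$$|f(tv)|\le(2z/a')^N\Delta+2U5^{-N},\qquad -z\le t\le z.$$
Choose $N$ of order $L$, independently of $C_0$, so that the second term is at most $\varepsilon^{C_1}/2$. Then $N\log(2z/a')=O(M)$, so the first term obeys the same bound for large $C_0$. □

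### 6.3 Any Two Fits Are Nearly Affinely Equivalent

**Proposition 6.3.** *Fix $C_1\ge1$, and assume (B1) and (B2) with $C_0$ and $m_0$ large enough. Let $(F,\eta)$ and $(\tilde F,\tilde\eta)$ be fits of the same data. Then $\tilde k=k$. Moreover, there is an affine map $T(x)=Ax+T(0)$, with $\|A\|,\|A^{-1}\|\le C$ and $|T(0)|\le C\sqrt L$, such that*
$$\max_i|\tilde\eta_i-T\eta_i|\le\varepsilon^{C_1},\qquad\sup_{|x|\le C_1\sqrt L}|h(x)-\tilde h(Tx)|\le\varepsilon^{C_1}.$$
*The constant $C$ does not depend on $C_1$.*

*Proof.* For an ordered pair of distinct rows, write $x=\eta_i-\eta_{i'}$ and $\tilde x=\tilde\eta_i-\tilde\eta_{i'}$. Any two disjoint pairs satisfy
$$|K(x,y)-\tilde K(\tilde x,\tilde y)|\le2\delta. \tag{5}$$
Regularity supplies enough distinct rows for every choice made below.

*Step 1: close pairs stay close.* If $\tilde x\neq0$, choose a disjoint pair with $\tilde y$ within $2s$ of $\tilde x/|\tilde x|$. By (5) and Section 6.1,
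$$c\min\{|\tilde x|,1\}\le C(|x|+s+\delta).$$
Hence $|\tilde x|\le C(|x|+s+\delta)$ whenever $|x|$ is below a fixed constant.

*Step 2: a holomorphic map links close pairs.* Let $r$ be a small constant, and take $m_0$ so large that $s+\delta\le r^4$. Choose $2k$ disjoint pairs whose differences $y_l$ and $y_l'$ lie within $2s$ of $r$ times the $l$th coordinate vector, for $l=1,\dots,k$. Let $\tilde U$ and $\tilde U'$ have columns $\tilde y_l$ and $\tilde y'_l$. Their norms are at most $Cr$ by Step 1. By (3) and (5),
$$\tilde U'^\top\tilde\Gamma\tilde U=r^2\Gamma+O(r^4).$$
For small $r$, the right side has smallest singular value at least $cr^2$. Thus $\tilde k\ge k$, and $\tilde k=k$ by symmetry. It also follows that $\tilde U$ has smallest singular value at least $cr$.

Define $H(x)=(K(x,y_l))_{l\le k}$ and $\tilde H(x)=(\tilde K(x,\tilde y_l))_{l\le k}$. Their derivatives at zero are $r\Gamma/\pi+O(r^3)$ and $\tilde U^\top\tilde\Gamma/\pi+O(r^3)$. Fix $r$ so small that both have bounded inverses.

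Both maps are uniformly bounded on the complex unit ball. By the inverse function theorem, $\Psi=\tilde H^{-1}\circ H$ is holomorphic and bounded on a ball of fixed radius $r_1$. We have $\Psi(0)=0$, and $A=D\Psi(0)$ is real, with $\|A\|,\|A^{-1}\|\le C$.

Call the rows used in $y_1,\dots,y_k$ *anchors*. By Step 1, after decreasing $r_1$, the bound $|x|\le r_1$ places $\tilde x$ in the ball where $\tilde H$ has a Lipschitz inverse. Then (5) gives
$$|\tilde x-\Psi(x)|\le C\delta \tag{6}$$
for every pair of non-anchor rows with $|x|\le r_1$.

*Step 3: the map is nearly linear.* Fix a non-anchor row $i_0$ with $|\eta_{i_0}|\le s$. For two further non-anchor rows, put $x=\eta_i-\eta_{i_0}$ and $y=\eta_{i_0}-\eta_{i'}$. Differences add in both fits. So, if $|x|,|y|\le r_1/2$, (6) gives
$$|\Psi(x+y)-\Psi(x)-\Psi(y)|\le C\delta.$$
These points $(x,y)$ form a $Cs$-net of a fixed ball in $\mathbb R^{2k}$. By Lemma 6.1, the left side is at most a negligible $\Delta$ throughout a smaller fixed ball.

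In particular, $|\Psi(x)-2\Psi(x/2)|\le\Delta$ for real $x$ with $|x|\le r_2$, where $r_2\le r_1$ is a constant. Iterating $n$ times and using Taylor's theorem,
$$|\Psi(x)-Ax|\le2^n\Delta+|2^n\Psi(2^{-n}x)-Ax|\le2^n\Delta+C2^{-n}.$$
A suitable $n$ makes this at most $C\sqrt\Delta$.

*Step 4: the central rows.* Put $T(x)=\tilde\eta_{i_0}+A(x-\eta_{i_0})$. Regularity gives $|T(0)|\le C\sqrt{\log m}$. Any non-anchor row with $|\eta_i|\le a$ is joined to $i_0$ by a chain of at most $Ca$ non-anchor rows, with steps of length at most $r_2$. Summing (6) along the chain and using Step 3 shows that $|\tilde\eta_i-T\eta_i|$ is negligible.

*Step 5: continuation.* Fix a large constant $C_2$. The functions
$$x\mapsto h(x)-\tilde h(Tx),\qquad(x,y)\mapsto K(x,y)-\tilde K(Ax,Ay)$$
have the growth required by Lemma 6.2. They are negligible on $Cs$-nets of the balls of radius $a/2$, by Step 4, (2), (5) and the bound $|h(\eta_i)-\tilde h(\tilde\eta_i)|\le2\delta$. Both are therefore at most $C\varepsilon^{C_2}$ on the real balls of radius $C_2\sqrt L$.

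*Step 6: all rows.* Take any $i\ne i_0$, and let $x$ and $\tilde x$ belong to the pair $(i,i_0)$. By (5) and Step 4, Lemma 6.2 applies to $y\mapsto\tilde K(\tilde x,Ay)-K(x,y)$. Since $|x|\le6\sqrt L$, combining this with Step 5 gives
$$|\tilde K(\tilde x,v)-\tilde K(Ax,v)|\le C\varepsilon^{C_2}$$
for every unit vector $v$. Both $\tilde x$ and $Ax$ have norm at most $C\sqrt{\log m}$. Thus (4) gives
$$|\tilde\eta_i-T\eta_i|=|\tilde x-Ax|\le m^C\varepsilon^{C_2}\le\varepsilon^{C_2-C}.$$
Taking $C_2$ large completes the proof. □

### 6.4 Proof for Theorem 3.1

We first show that the true model, with its true scores, is a fit with high probability. Since $\mathrm P(|\xi|>3\sqrt u)\le Ce^{-3u}$, the norm bound in the definition of regularity fails with probability at most $Cm^{-2}$.

Cover the ball $|x|\le a$ by $m^C$ balls of radius $s/2$ with centers in it. The expected number of scores in each is at least $cms^{k_{\max}}e^{-a^2}=ce^{a^2}$, a positive power of $m$. Binomial tail bounds give the other part of regularity, except with probability $o(1/m)$.

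Given regular scores, (1) and Chebyshev's inequality show that some statistic misses its mean by $\delta$ or more with probability at most $Cm^6d^{-1/2}$. This is $o(1/m)$ for large $C_0$. So, with probability at least $1-1/m$, the truth is a fit, $|\bar\eta|\le1$ and $\frac12I\preceq S\preceq2I$.

On this event, apply Proposition 6.3 to the truth and the selected fit, with $C_1$ large. Let $\mu'$ and $S'$ be the sample mean and covariance of the points $T^{-1}\tilde\eta_i$. Then
$$|\mu'-\bar\eta|+\|S'^{1/2}-S^{1/2}\|\le C\varepsilon^{C_1}.$$
Put $\zeta=\mu'+S'^{1/2}\xi$ and $\zeta^o=\bar\eta+S^{1/2}\xi$. The vector $T\zeta$ has exactly the factor distribution used by $\widehat F$, so we may generate $\widehat{\mathbf Y}$ from it.

Except with probability $\varepsilon/2$, we have $|\xi|\le3\sqrt L$. In that case $|\zeta|,|\zeta^o|\le7\sqrt L$ and $|T\zeta|\le C\sqrt L$. Proposition 6.3 and (2) give
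$$|\tilde h(T\zeta)-h(\zeta^o)|\le\varepsilon^{C_1}+\varepsilon^{C_1-C}\le\varepsilon/2.$$
By (1) and (B2),
$$\mathrm P\big(|\widehat{\mathbf Y}-\tilde h(T\zeta)|>\varepsilon/2\mid\xi\big)\le\varepsilon^{-C}/d\le\varepsilon/2.$$
This proves the second claim. The same use of (1) proves $\mathbf Y\approx_\varepsilon h(\xi)$. □

### 6.5 Proofs for Theorem 3.2 and Corollary 3.3

If $U\approx_\varepsilon V$, their upper quantiles satisfy
$$q_U(u+\varepsilon)\le q_V(u)+\varepsilon. \tag{7}$$

*Part (i).* Work on the event of Theorem 3.1, and suppose that $\theta$ is below a small constant. These events fail with total probability at most $2/m$.

Let $P_0=\mathcal N(0,I)$ and $P_1=\mathcal N(\bar\eta,S)$. Their log density ratio is at most $C\theta(1+|x|^2)$ in absolute value. Hölder's inequality with exponent $c/\theta$ gives $P_1(E)\le e^{C\theta}P_0(E)^{1-C\theta}$ for every Borel set $E$. The same holds with $P_0$ and $P_1$ exchanged. By Theorem 3.1,
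$$\mathrm P(\widehat Y>y+2\varepsilon)\le e^{C\theta}\big(\mathrm P(Y>y)+\varepsilon\big)^{1-C\theta}+\varepsilon.$$

Let $p\le u\le3/4$ and $y=q(u^{1+C'\theta})$, where $C'\theta\le1$. We have $\varepsilon\le u^2/m$ and $\theta\ge1/m$. For a large enough constant $C'$, the first term on the right is therefore at most $ue^{-2/m}$, and the sum is at most $u$. Thus $\hat q(u)\le q(u^{1+C'\theta})+2\varepsilon$.

Taking $u=p$ gives the upper bound. Exchanging $Y$ and $\widehat Y$ and taking $u=p^{1/(1+C'\theta)}$ gives the lower bound.

*Part (ii).* Now $h$ is $B$-Lipschitz. Let $q_h$ be the quantile function of $h(\xi)$. The Gaussian isoperimetric inequality [2] states that the closed $t$-neighborhood of a set of standard Gaussian measure $\Phi(z)$ has measure at least $\Phi(z+t)$. It implies $|q_h(u)-q_h(v)|\le B|z_u-z_v|$.

By (i) and (7), both $q(p)$ and $\hat q(p)$ lie in $[q_h(u_1)-3\varepsilon,\ q_h(u_2)+3\varepsilon]$, where
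$$u_1=p^{1/(1+C\theta)}+\varepsilon,\qquad u_2=p^{1+C\theta}-\varepsilon.$$
Here $\log(u_1/u_2)\le C\theta\log(1/p)$. For $u$ between these levels,
$$\frac{dz_u}{d\log(1/u)}=\frac{u}{\phi(z_u)}\le\frac{C}{\sqrt{\log(1/p)}}.$$
The error is thus at most $C\theta\sqrt{\log(1/p)}$. Off the event used in (i), it is at most one. Taking expectations proves (ii).

*Part (iii).* Consider the one-factor model $X_j=\Phi(B(\eta-z_p)+W_j)$. Consider also the model obtained by replacing $\eta$ with $(1-t)\eta-t$, where $t=m^{-1/2}$. Both belong to $\mathcal F$.

The Kullback–Leibler divergence between the two samples is at most that between the two factor samples, which is at most $Cmt^2=C$. By Theorem 3.1 and (7), the two quantiles are
$$\tfrac12+O(1/m)\qquad\text{and}\qquad\Phi\big(-Bt(1+z_p)/\sqrt2\big)+O(1/m).$$
Since $m\ge\log(1/p)$, they differ by at least $c\sqrt{\log(1/p)/m}$. The two-point method [20, Chapter 2] proves (iii). □

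*Proof of Corollary 3.3.* The function $h$ is continuous and nondecreasing, so the oracle quantile at level $u$ is $h(\bar\eta+\sqrt S z_u)$. Put $t_2=t(p-\varepsilon,1-\alpha/2)$. With probability $1-\alpha/2$, we have $\bar\eta+\sqrt S\,t_2\ge z_{p-\varepsilon}$. On the event of Theorem 3.1, (7) then gives
$$\hat q(p_2)+\varepsilon\ge h(\bar\eta+\sqrt S\,t_2)\ge h(z_{p-\varepsilon})\ge q(p)-\varepsilon.$$
The lower endpoint is treated in the same way. □

### 6.6 Proof for Theorem 4.1

Use one factor, with all loadings equal to $B$. For a threshold $t$, let $g_j(u)=-e^{-u}$ for $u\le t$ and $g_j(u)=1+e^u$ for $u>t$. Choose $\iota\in(0,1/2)$ with $(1-2\iota)^2\rho>\beta$. Let $F^0$ have $t=\infty$, and let $F^1$ have $t=(1-2\iota)Bz_p$.

Under $F^0$, $q(p)=0$. Under $F^1$, the event $\eta>(1-\iota)z_p$ has probability much larger than $p$, and on it $\mathrm E[1-Y\mid\eta]\le\Phi(-\iota Bz_p)\to0$. Markov's inequality gives $q(p)\to1$.

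Generate both data sets from the same latent array. They have the same ranks. Let $V$ be the fraction of columns in which they differ. Then
$$\mathrm EV\le m\,\mathrm P(Q_j>t)=mp^{(1-2\iota)^2\rho+o(1)}\to0.$$

Run a two-stage procedure on both data sets with the same random numbers. The two fitted models have the same copula, and the same marginals outside a fraction $V$ of the columns. Their outputs can be coupled to differ by at most $V$. Their quantiles, and any conditional means or percentiles of those quantiles, also differ by at most $V$. The two mean errors therefore sum to at least $1-o(1)$, which proves (i).

Under the assumption of (ii), $\mathrm E[dV]\to0$. The two data sets then coincide with probability tending to one, and the same conclusion holds for every estimator. □

### 6.7 Proof for Theorem 4.2

By Theorem 4.1(ii), we may assume $d\ge p^{-\rho/2}$. Again use one factor with loadings $B$, and put $w=Bz_p$. For small $p$ we have $d\le e^{\gamma w^2/B^2}$, and $\log m=o(w^2)$.

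For $\mathbf t\in(\mathbb R\cup\{\infty\})^d$, let $\mathcal E(\mathbf t)$ be the set of such models with $g_j<0$ on $(-\infty,t_j]$ and $g_j>1$ on $(t_j,\infty)$. In each of them, $Y=d^{-1}\sum_j1\{Q_j>t_j\}$. Hoeffding's inequality gives $\mathrm P(|Y-h(\eta)|>d^{-1/4})=o(p)$. Hence, uniformly in $\mathbf t$,
$$q(p)=\frac1d\sum_j\Phi(w-t_j)+o(1). \tag{8}$$

The *reduced data* are the within-column ranks and the indicators $1\{Q_{ij}>t_j\}$. Their distribution is the same throughout $\mathcal E(\mathbf t)$. We construct two priors on $\mathbf t$ that separate (8) but give nearly the same reduced data.

*Step 1: only the reduced data matter.* Fix $m$, $d$, a test $T$ with values in $[0,1]$, and $\iota>0$. We claim that there is a test $T^*$ of the reduced data with the following property: for each $\mathbf t$, some model in $\mathcal E(\mathbf t)$ has $|\mathrm ET-\mathrm ET^*|\le2\iota$. The argument is the Ramsey method of [16].

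Take an ordering $\pi$ of the $md$ cells, a zero-one array $\Xi$, and integers $2\le v_1<\dots<v_{md}$. Put $V_{ij}=v_{\pi(i,j)}+U_{ij}$, with independent $U_{ij}$ uniform on $[0,1)$. Let $\bar T(\pi,\Xi,v)$ be the mean of $T$ at the array with entries $V_{ij}$ where $\Xi_{ij}=1$ and $-1/V_{ij}$ elsewhere.

Ramsey's theorem states that every finite coloring of the $md$-element subsets of an infinite set is constant on those of some infinite subset. It yields an infinite set $\mathbb H$ and numbers $T^*(\pi,\Xi)\in[0,1]$ with $|\bar T-T^*|\le\iota$ whenever $v\subset\mathbb H$. Ordering the cells by column, and then by rank, makes $T^*$ a test of the reduced data.

Cut $[-n,n)$ into intervals of length $1/n$. For column $j$, assign to these intervals increasing elements $v\in\mathbb H$, all larger than those used for earlier columns. Map each interval affinely onto its $[v,v+1)$, and extend to a strictly increasing $V_j:\mathbb R\to(1,\infty)$. Set $g_j=V_j$ above $t_j$ and $g_j=-1/V_j$ elsewhere.

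As $n\to\infty$, the density of $(Q_{ij})$ is within $o(1)$ in $L^1$ of its average over the grid cells. Under that average, the positions within the intervals are independent uniform variables, independent of the intervals themselves. With probability tending to one, the entries of each column occupy distinct intervals, none of which contains $t_j$. The claim follows for large $n$.

*Step 2: the distribution of one column.* Put $t_0=w/2$. All thresholds will be at least $t_0$. Choose $b\to0$ so slowly that $\mathrm P(\max_i|B\eta_i|>bw)\to0$, and condition on scores with $\max_i|B\eta_i|\le bw$. Fix an integer $R>10\gamma/B^2$.

In each column, reveal which entries exceed $t_0$, their order, how many exceed the threshold $t$, and the values of all other entries. This determines the reduced data. More than $R$ entries exceed $t_0$ with probability at most
$$[m\Phi(bw-t_0)]^R\le e^{-Rw^2/10}=o(1/d). \tag{9}$$
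Otherwise the likelihood depends on $t$ only through one of at most $(R+1)^2m^R$ factors
$$P(t)=\mathrm P(t_0<Q_{i_1}<\dots<Q_{i_e}\le t<Q_{i_{e+1}}<\dots<Q_{i_n}),\qquad 0\le e\le n\le R.$$
Each is an iterated integral from $t_0$ to $t$ times an iterated integral from $t$ to $\infty$. The integrands are $\phi(u-B\eta_i)$.

Let $N=\lceil w^2/\sqrt{\log(1/b)}\rceil=o(w^2)$. Truncate the Hermite expansion $\phi(u-x)=\phi(u)\sum_n x^n\mathrm{He}_n(u)/n!$ at degree $N$. For $|x|\le bw$, the $L^1$ error is at most
$$\sum_{n>N}\frac{(bw)^n}{\sqrt{n!}}\le2b^{N/2},$$
which is eventually smaller than $e^{-C'w^2}$ for every fixed $C'$.

Let $P^*$ be $P$ with truncated integrands. Then $|P-P^*|\le R2^{R+1}b^{N/2}$ on $[t_0,\infty)$. With oriented integrals, $P^*$ is smooth on all of $\mathbb R$ and is bounded by $2^R$.

*Step 3: a differential operator of order $o(w^2)$ annihilates every $(P^*)'$.* Define the *depth* of a product $I$ of two such truncated integrals as its total number of integrations. The derivative $I'$ is a sum of terms of the form $\phi\times$(polynomial of degree at most $N$)$\times$(product of depth one less).

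Let $\mathcal V(l,n)$ be the span of the functions $\phi^{l'}\Pi I$ such that $l\le l'\le R$, the polynomial $\Pi$ has degree at most $n+l'N$, and $I$ has depth at most $R-l'$. Then $(P^*)'\in\mathcal V(1,0)$ and $\mathcal V(R+1,n)=\{0\}$. For $\mathcal D_l=\partial_t+lt$,
$$\mathcal D_l(\phi^{l'}\Pi I)=\phi^{l'}\big(\Pi'+(l-l')t\Pi\big)I+\phi^{l'}\Pi I'.$$

Thus $\mathcal D_l$ maps $\mathcal V(l+1,n)$ into $\mathcal V(l+1,n+1)$. On a term with $l'=l$, it differentiates $\Pi$ and adds an element of $\mathcal V(l+1,n)$. Consequently,
$$\mathcal D_l^{\,n+lN+1}\,\mathcal V(l,n)\subset\mathcal V(l+1,\,2n+lN+1).$$
Applying this for $l=1,\dots,R$ gives a product $\mathcal L$ of $D=O(N)=o(w^2)$ operators $\mathcal D_l$ with $\mathcal L(P^*)'=0$. This product does not depend on the scores.

*Step 4: a bump orthogonal to every $(P^*)'$.* Fix $\sigma\in(0,1]$ with $1/(25\sigma^2)>\gamma/B^2$. For $y\in[0.9w,w]$, let $\chi(t)=e^{-(t-y)^2/(2\sigma^2)}$. Put $\nu=\mathcal L^*\chi$, where $\mathcal L^*$ is the formal adjoint. Integration by parts gives
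$$\int_{\mathbb R}P^*\nu'\,dt=0. \tag{10}$$

We have $\nu=\Pi\chi$, where $\Pi$ is obtained from the constant $1$ by $D$ operations
$$\Pi\mapsto\Pi_+=\ell\,\Pi-\Pi',\qquad\ell(t)=(l+\sigma^{-2})\Big(t-\frac y{1+l\sigma^2}\Big),\quad l\ge1.$$
Rolle's theorem, applied to $\Pi e^{-\int\ell}$, shows that all roots stay real. We locate them by a barrier argument, as in [15].

Put $y_1=y/(1+\sigma^2)$ and $r=(y-y_1)/8$. Then $r\asymp w$ and $r\le y/16$. Suppose that $x\ge y_1+r$ lies to the right of all roots of $\Pi$, and that $v=\Pi'/\Pi$ satisfies $v(x)\le r/2$. On $[x,\infty)$, the function $v$ is nonnegative, nonincreasing and convex, and $\ell-v\ge\ell/2\ge r/2$. So $\Pi_+=\Pi(\ell-v)$ has no root there, and
$$v_+=\frac{\Pi_+'}{\Pi_+}=v+\frac{\ell'+|v'|}{\ell-v}\le v+\frac2r+\frac2r|v'|.$$
By convexity, $v_+(x+2/r)\le v(x)+2/r$.

Start with $x=y_1+r$ and $v=0$. Since $D\le r^2/4$ for large $w$, the induction runs for all $D$ steps. Hence all roots $x_i$ of the final $\Pi$ are at most $y_1+2r=y-6r$.

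On $[y-3r,\infty)$, therefore, $\nu$ is positive and
$$(\log\nu)''=-\sigma^{-2}-\sum_i(t-x_i)^{-2}\in[-2\sigma^{-2},-\sigma^{-2}].$$
Its unique mode there lies in $[y,\,y+\sigma^2D/(6r)]$ and depends continuously on $y$. As $D/r=o(w)$, we can choose $y$ so that the mode is $w$. Rescale $\nu$ so that $\nu(w)=1$. Then $\nu(t)\ge e^{-(t-w)^2/\sigma^2}$ on this half-line, and the total variation of $\nu$ there is at most two.

For $t\le y-3r$, the bound on the roots gives
$$|\Pi(t)|+|\Pi'(t)|\le\Pi(y)\Big(1+\frac D{6r}\Big)e^{D|t-y|/(6r)}.$$
Since $\nu(y)\le1$, it follows that $|\nu(t)|+|\nu'(t)|\le e^{-(t-y)^2/(3\sigma^2)}$ there, for large $w$. Altogether,
$$\int_{\mathbb R}|\nu'|\le3,\qquad\int_{-\infty}^{t_0}|\nu'|\le e^{-w^2/(25\sigma^2)}, \tag{11}$$
$$\int_{\mathbb R}\Phi(w-t)\nu'(t)\,dt=\int_{\mathbb R}\phi(w-t)\nu(t)\,dt\ge\frac\sigma{\sqrt3}-o(1). \tag{12}$$

*Step 5: the two priors.* Let $G_1$ and $G_0$ have densities $(\nu')_+/3$ and $(\nu')_-/3$ on $[t_0,\infty)$, with their remaining mass at $\infty$. By (11), their masses at $\infty$ differ by at most $e^{-w^2/(25\sigma^2)}$. By (10), (11) and Step 2, every factor $P$ satisfies
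$$\Big|\int P\,d(G_1-G_0)\Big|=O\big(e^{-w^2/(25\sigma^2)}\big).$$
There are $e^{o(w^2)}$ such factors. Together with (9), this shows that the two mixture distributions of a column are at total variation distance $o(1/d)$.

Draw $t_1,\dots,t_d$ independently from $G_0$, or independently from $G_1$. Given the scores, the columns are independent. The two distributions of the reduced data are therefore at distance $o(1)$.

By (8), under $G_u$ the quantile is $\mu_u+o_{\mathrm P}(1)$, where $\mu_u=\int\Phi(w-t)\,dG_u$. By (11) and (12), $\mu_1-\mu_0\ge\sigma/6$ for large $w$.

Suppose that an estimator has worst-case mean error $\varrho$. Let $T$ test whether it exceeds $(\mu_0+\mu_1)/2$. Whenever $|q(p)-\mu_u|\le\sigma/24$, this test errs with probability at most $24\varrho/\sigma$, for every model in $\mathcal E(\mathbf t)$. By Step 1, the two average error probabilities of $T^*$ sum to at most $48\varrho/\sigma+4\iota+o(1)$. They must sum to at least $1-o(1)$. Since $\iota$ is arbitrary, $\varrho\ge\sigma/48-o(1)$. □
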